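# Short Proofs of the Bounds for Decomposable Probability-of-Success Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sam, Williams, Tadesse, Sun and Montañez showed that eight limits on algorithmic search hold for every decomposable probability-of-success metric. Their proofs draw on several separate tools, including binomial tail estimates, a count of binary vectors, and a Fano-type entropy argument. We prove all eight results using one averaging identity, Markov's inequality and convexity. No binomial coefficient is estimated, and neither the chain rule for entropy nor the data processing inequality is used. The shorter proofs also give slightly more: the Fraction of Favorable Targets holds without the hypothesis $b\ge 3$, and Learning Under Dependence holds with the best possible additive constant.

## 1 INTRODUCTION

When learning is viewed as search, many measures of success reduce to the mass that one probability distribution places on a target set. Sam et al. called such measures decomposable (Sam et al., 2020). Their main result is that eight theorems of the algorithmic search framework hold for every decomposable metric. Most of the work goes into three of them: the Fraction of Favorable Targets, the Famine of Forte, and Learning Under Dependence. Each of the three receives its own argument.

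We derive all three from one fact. Arrange the search space on a circle and turn a target through every position. The ratio of the algorithm's success to that of uniform sampling then has average exactly one, whatever the size of the target. The first two theorems follow by Markov's inequality and the third by convexity. We prove the other five as well, so the whole result is obtained at full strength and without any lemma from earlier work.

## 2 RELATED WORK

Wolpert and Macready proved that optimization algorithms perform equally well on average over all objective functions (Wolpert and Macready, 1997). Dembski and Marks measured an algorithm's advantage over blind search in bits, calling it active information (Dembski and Marks, 2009).

Montañez bounded the fraction of targets that give a large advantage, using the fact that most subsets of a search space are large (Montañez, 2013). He then developed the search framework and proved the Famine of Forte and the dependence bound for the expected per-query probability of success (Montañez, 2017a; Montañez, 2017b). Montañez et al. added the results on bias (Montañez et al., 2019). Sam et al. extended these theorems to decomposable metrics, and Williams et al. applied them to transfer learning (Williams et al., 2020).

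Learning Under Dependence is a variant of Fano's inequality. Gerchinovitz, Ménard and Stoltz give a short general method for such variants: reduce to two Bernoulli distributions by data processing, then bound the divergence between them from below (Gerchinovitz et al., 2020). They also record, as well known, the constant $\log(2-p)$ that appears below. Recent extensions continue to use data processing (Bongole et al., 2026).

Birgé and Massart proved related testing bounds from the variational formula for relative entropy (Birgé, 2005; Massart, 2007). Our use of Jensen's inequality is the standard proof of the easy half of that formula (Donsker and Varadhan, 1975). Averaging over positions on a circle is also classical, and is best known from Katona's proof of the Erdős–Ko–Rado theorem (Katona, 1972).

### 2.1 Distinctions from Prior Work

Our tools are standard, and our contribution is the shorter derivation. The one lemma we use is a version of the No Free Lunch calculation, weighted by target size. It replaces the following steps of (Sam et al., 2020).

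*The Fraction of Favorable Targets.* The existing proof shows that favorable targets are small and splits into cases on the size of the search space. It then counts small sets with two lemmata, the Sauer–Shelah inequality and a binomial estimate requiring $b\ge3$. Our proof is one line and covers every $b$. The closest precedent is Corollary 1 of (Montañez, 2017a), which gives the bound $2^{-b}$ for the per-query metric and a single target size. Our weights sum that argument over all sizes at once.

*The Famine of Forte.* The existing proof selects an extremal information resource and applies a separate lemma on binary vectors. We need neither step.

*Learning Under Dependence.* The existing proof introduces a sampled point and a success indicator, expands a conditional entropy in two ways, applies data processing, and bounds three conditional entropies. We bound an exponential by its chord and apply Jensen's inequality once. This also avoids both the data processing step and the Bernoulli divergence estimate of Gerchinovitz et al.

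The three results on bias were already elementary. We include their proofs for completeness and claim no new idea in them.

## 3 BACKGROUND

This section fixes notation. All logarithms are to base 2.

### 3.1 The Search Framework

A search problem consists of a finite search space $\Omega$ with $n\ge1$ elements, a target $t\subseteq\Omega$, and an information resource $f$. An algorithm $\mathcal A$ samples from a sequence of distributions $P_1,P_2,\dots$ on $\Omega$. It may consult $f$, but it has no other access to $t$.

A uniform sample lands in $t$ with probability $p_t=|t|/n$. For $1\le k\le n$, we write $\tau_k$ for the family of $k$-element targets and put $p=k/n$.

### 3.2 Decomposable Metrics

**Definition 3.1** (Sam et al., 2020). A metric $\phi$ is *decomposable* if for each $f$ there is a probability distribution $P_{\phi,f}$ on $\Omega$, the same for all targets, with

$$\phi(t,f)=\sum_{x\in t}P_{\phi,f}(x).\tag{3.1}$$

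For example, any expected weighted average of the success probabilities of individual queries is decomposable, with $P_{\phi,f}=\mathbb E[\sum_i\alpha_iP_i\mid f]$. Equal weights give the expected per-query probability of success.

For a random target $T$ and resource $F$, let $\omega$ have conditional distribution $P_{\phi,F}$ given $(T,F)$. Taking expectations in (3.1) gives

$$\Pr(\omega\in T;\mathcal A)=\mathbb E[\phi(T,F)].\tag{3.2}$$

### 3.3 Bias

For $t\in\tau_k$ and a distribution $\mathcal D$ over information resources, the bias is

$$\operatorname{Bias}(\mathcal D,t)=\mathbb E_{F\sim\mathcal D}[\phi(t,F)]-p.\tag{3.3}$$

For a nonempty finite set $\mathcal B$ of resources, $\operatorname{Bias}(\mathcal B,t)$ denotes the bias of the uniform distribution on $\mathcal B$.

## 4 PRELIMINARIES

Label the elements of $\Omega$ arbitrarily by the integers modulo $n$, and write $t+s=\{x+s: x\in t\}$. A family $\tau$ of targets is *closed under rotation* if $t+s\in\tau$ for all $t\in\tau$ and all $s$. Every family closed under permutation has this property, including $\tau_k$ and the family of all nonempty targets.

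**Lemma 4.1 (Rotation Identity).** *Let $\phi$ be decomposable, let $\tau$ be closed under rotation, and let $w$ be any real function on the sizes of members of $\tau$. Then for every $f$,*

$$\sum_{t\in\tau}w(|t|)\,\phi(t,f)=\sum_{t\in\tau}w(|t|)\,p_t.\tag{4.1}$$

In such a sum, therefore, any algorithm can be replaced by uniform sampling. The choices $w(j)=n/j$ and $w(j)=1$ give, respectively,

$$\sum_{\emptyset\ne t\subseteq\Omega}\frac{\phi(t,f)}{p_t}=2^n-1,\tag{4.2}$$

$$\sum_{t\in\tau_k}\phi(t,f)=p\,|\tau_k|.\tag{4.3}$$

## 5 RESULTS

We state the eight theorems with the names and in the order used by Sam et al. Complete proofs are in the Appendix. Throughout, $\phi$ is an arbitrary decomposable metric and $q_{\min}>0$.

### 5.1 No Free Lunch for Search

We first compare the total success of two algorithms.

**Theorem 5.1 (No Free Lunch for Search and Machine Learning).** *Let $\tau$ be closed under permutation, or merely under rotation, and let $\mathcal B$ be any set of information resources. Any two algorithms $\mathcal A_1,\mathcal A_2$ on $\Omega$ satisfy*

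$$\sum_{t\in\tau}\sum_{f\in\mathcal B}\phi_{\mathcal A_1}(t,f)=\sum_{t\in\tau}\sum_{f\in\mathcal B}\phi_{\mathcal A_2}(t,f).$$

A gain on one target is thus already offset among the rotations of that target.

### 5.2 The Fraction of Favorable Targets

For a nonempty target, the active information of expectations is $I_{\phi(t,f)}=\log(\phi(t,f)/p_t)$, with $\log0=-\infty$.

**Theorem 5.2 (The Fraction of Favorable Targets).** *Fix $f$. Let $\tau$ be the family of all subsets of $\Omega$, and let $\tau_b$ consist of the nonempty $t$ with $I_{\phi(t,f)}\ge b$. For every real $b$,*

$$\frac{|\tau_b|}{|\tau|}\le(1-2^{-n})\,2^{-b}<2^{-b}.$$

Sam et al. obtain the bound $2^{-b}$ for $b\ge3$. The present form also covers advantages smaller than a factor of eight.

### 5.3 The Famine of Favorable Targets

Next we fix the size of the target and use an absolute threshold.

**Theorem 5.3 (The Famine of Favorable Targets).** *For every $f$,*

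$$\frac{|\{t\in\tau_k:\phi(t,f)\ge q_{\min}\}|}{|\tau_k|}\le\frac{p}{q_{\min}}.$$

One resource can therefore give high success on only a small share of the sparse targets.

### 5.4 Famine of Forte

Letting the resource vary does not change the bound.

**Theorem 5.4 (The Famine of Forte).** *Let $\mathcal B$ be a nonempty finite set of information resources, such as a set of binary strings of length at most $m$. Then*

$$\frac{|\{(t,f)\in\tau_k\times\mathcal B:\phi(t,f)\ge q_{\min}\}|}{|\tau_k\times\mathcal B|}\le\frac{p}{q_{\min}}.$$

### 5.5 Learning Under Dependence

We now allow the resource to carry information about the target. Let $P_T$ be the distribution of $T$ and let $\mathcal U_T$ be the uniform distribution on $\tau_k$, so that $H(\mathcal U_T)=\log\binom nk$. Put $I_\Omega=\log(1/p)$. We take $k<n$, since otherwise the denominator $I_\Omega$ vanishes.

**Theorem 5.5 (Learning Under Dependence).** *Let $\mathcal B$ be as in Theorem 5.4, let $(T,F)$ have any distribution on $\tau_k\times\mathcal B$, and put $q=\mathbb E[\phi(T,F)]=\Pr(\omega\in T;\mathcal A)$. Then*

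$$q\le\frac{H(\mathcal U_T)-H(T\mid F)+\log(2-p)}{I_\Omega}=\frac{I(T;F)+D(P_T\|\mathcal U_T)+\log(2-p)}{I_\Omega}.$$

Since $\log(2-p)<1$, this implies both forms of the bound of Sam et al., which have $1$ as the last term of the numerator. A remark after the proof shows that equality can occur for every $1\le k<n$.

### 5.6 Famine of Favorable Information Resources

The last three results hold the target fixed and vary the resource.

**Theorem 5.6 (Famine of Favorable Information Resources).** *For $t\in\tau_k$ and a nonempty finite set $\mathcal B$ of resources,*

$$\frac{|\{f\in\mathcal B:\phi(t,f)\ge q_{\min}\}|}{|\mathcal B|}\le\frac{p+\operatorname{Bias}(\mathcal B,t)}{q_{\min}}.$$

For a sparse target, highly favorable resources can be common only in a collection biased towards it.

### 5.7 Futility of Bias-Free Search

When there is no bias, the probability of success is that of uniform sampling.

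**Theorem 5.7 (Futility of Bias-Free Search).** *Let $t\in\tau_k$ and $F\sim\mathcal D$. If $\operatorname{Bias}(\mathcal D,t)=0$, then $\Pr(\omega\in t;\mathcal A)=p$.*

### 5.8 Famine of Favorable Biasing Distributions

Finally, we vary the distribution over resources. For a nonempty finite set $\mathcal B$, let $\mathcal P$ be the simplex of distributions on $\mathcal B$, with $(|\mathcal B|-1)$-dimensional Lebesgue measure $\mu$.

**Theorem 5.8 (Famine of Favorable Biasing Distributions).** *For $t\in\tau_k$, let $\mathcal G=\{\mathcal D\in\mathcal P:\operatorname{Bias}(\mathcal D,t)\ge q_{\min}\}$. Then*

$$\frac{\mu(\mathcal G)}{\mu(\mathcal P)}\le\frac{p+\operatorname{Bias}(\mathcal B,t)}{q_{\min}}.$$

A random reweighting of an unbiased collection is thus unlikely to be strongly biased towards a sparse target.

## 6 CONCLUSION

The bounds for decomposable metrics follow from first moments. The rotation identity computes the mean when the target varies, and the definition of bias supplies it when the resource varies. Markov's inequality and convexity do the rest.

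The proofs of Theorems 5.3–5.5 use $\tau_k$ only through (4.3). They therefore apply unchanged to any nonempty family of $k$-element targets closed under rotation, with $\mathcal U_T$ uniform on that family. This includes small structured families, such as the $n$ arcs of length $k<n$.

## REFERENCES

Birgé, L. (2005). A new lower bound for multiple hypothesis testing. *IEEE Transactions on Information Theory*, 51(4):1611–1615.

Bongole, R., Oechtering, T. J., and Skoglund, M. (2026). Generalizing the Fano inequality further. arXiv:2601.12027.

Dembski, W. A. and Marks II, R. J. (2009). Conservation of information in search: Measuring the cost of success. *IEEE Transactions on Systems, Man, and Cybernetics, Part A*, 39(5):1051–1061.

Donsker, M. D. and Varadhan, S. R. S. (1975). Asymptotic evaluation of certain Markov process expectations for large time, I. *Communications on Pure and Applied Mathematics*, 28(1):1–47.

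Gerchinovitz, S., Ménard, P., and Stoltz, G. (2020). Fano's inequality for random variables. *Statistical Science*, 35(2):178–201. arXiv:1702.05985.

Katona, G. O. H. (1972). A simple proof of the Erdős–Chao Ko–Rado theorem. *Journal of Combinatorial Theory, Series B*, 13(2):183–184.

Massart, P. (2007). *Concentration Inequalities and Model Selection*. Lecture Notes in Mathematics 1896. Springer.

Montañez, G. D. (2013). Bounding the number of favorable functions in stochastic search. In *IEEE Congress on Evolutionary Computation*.

Montañez, G. D. (2017a). The famine of forte: Few search problems greatly favor your algorithm. In *IEEE International Conference on Systems, Man, and Cybernetics*, pages 477–482. arXiv:1609.08913.

Montañez, G. D. (2017b). *Why Machine Learning Works*. PhD thesis, Carnegie Mellon University.

Montañez, G. D., Hayase, J., Lauw, J., Macias, D., Trikha, A., and Vendemiatti, J. (2019). The futility of bias-free learning and search. arXiv:1907.06010.

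Sam, T., Williams, J., Tadesse, A., Sun, H., and Montañez, G. D. (2020). Decomposable probability-of-success metrics in algorithmic search. In *12th International Conference on Agents and Artificial Intelligence*, volume 2, pages 785–792. arXiv:2001.00742.

Williams, J., Tadesse, A., Sam, T., Sun, H., and Montañez, G. D. (2020). Limits of transfer learning. arXiv:2006.12694.

Wolpert, D. H. and Macready, W. G. (1997). No free lunch theorems for optimization. *IEEE Transactions on Evolutionary Computation*, 1(1):67–82.

## 7 APPENDIX

### 7.1 Proof of the Lemma

**Lemma 4.1 (Rotation Identity).**

*Proof.* Each map $t\mapsto t+s$ permutes $\tau$ and preserves sizes. The left side of (4.1) is therefore unchanged if we replace $\phi(t,f)$ by its average over the $n$ rotations. That average is

$$\frac1n\sum_{s=0}^{n-1}\phi(t+s,f)=\frac1n\sum_{x\in t}\sum_{s=0}^{n-1}P_{\phi,f}(x+s)=\frac{|t|}{n}=p_t,$$

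because $x+s$ runs once through $\Omega$. ∎

### 7.2 Proofs of Theorems

**Theorem 5.1 (No Free Lunch for Search and Machine Learning).**

*Proof.* All terms are nonnegative, so we may sum over $t$ first. By (4.1) with $w=1$, both sides equal $\sum_{f\in\mathcal B}\sum_{t\in\tau}p_t$. ∎

**Theorem 5.2 (The Fraction of Favorable Targets).**

*Proof.* The terms of (4.2) are nonnegative and each $t\in\tau_b$ contributes at least $2^b$, so $2^b|\tau_b|\le2^n-1$. Divide by $2^b|\tau|=2^{b+n}$. ∎

**Theorems 5.3 and 5.4 (The Famine of Favorable Targets and the Famine of Forte).**

*Proof.* By (4.3), the nonnegative numbers $\phi(t,f)$ have mean $p$ over $\tau_k\times\mathcal B$. At most a fraction $p/q_{\min}$ of them can therefore reach $q_{\min}$. This proves Theorem 5.4, and Theorem 5.3 is the case $\mathcal B=\{f\}$. ∎

**Theorem 5.5 (Learning Under Dependence).**

*Proof.* By convexity, $p^{-u}\le1+(1/p-1)u$ for $0\le u\le1$. Hence (4.3) gives, for every $f$,

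$$\sum_{t\in\tau_k}p^{-\phi(t,f)}\le(2-p)\,|\tau_k|.\tag{7.1}$$

Write $\pi(t\mid f)=\Pr(T=t\mid F=f)$. Then

$$qI_\Omega+H(T\mid F)=\mathbb E\left[\log\frac{p^{-\phi(T,F)}}{\pi(T\mid F)}\right]\le\log\mathbb E\left[\frac{p^{-\phi(T,F)}}{\pi(T\mid F)}\right]\le\log\big((2-p)\,|\tau_k|\big).\tag{7.2}$$

The first inequality is Jensen's. For the second, condition on $F=f$: the expectation of the ratio is then the sum in (7.1), restricted to those $t$ with $\pi(t\mid f)>0$.

Since $\log|\tau_k|=H(\mathcal U_T)$, rearranging (7.2) gives the first form of the bound. The second form follows from $I(T;F)=H(T)-H(T\mid F)$ and $D(P_T\|\mathcal U_T)=H(\mathcal U_T)-H(T)$. ∎

*Remark.* Let $F$ equal a constant $f$, let the algorithm always query one fixed point, and let $\Pr(T=t)$ be proportional to $p^{-\phi(t,f)}$ on $\tau_k$. Then $\phi$ takes only the values $0$ and $1$, every target has positive probability, and the ratio in (7.2) is constant. Equality holds throughout (7.1) and (7.2), so the constant $\log(2-p)$ cannot be lowered.

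**Theorem 5.6 (Famine of Favorable Information Resources).**

*Proof.* By (3.3), the nonnegative numbers $\phi(t,f)$ have mean $p+\operatorname{Bias}(\mathcal B,t)$ over $f\in\mathcal B$. Apply Markov's inequality. ∎

**Theorem 5.7 (Futility of Bias-Free Search).**

*Proof.* By (3.2) and (3.3), $\Pr(\omega\in t;\mathcal A)=p+\operatorname{Bias}(\mathcal D,t)=p$. ∎

**Theorem 5.8 (Famine of Favorable Biasing Distributions).**

*Proof.* Choose $\mathcal D$ uniformly from $\mathcal P$. Its coordinates sum to one, and permuting them preserves $\mu$, so each has mean $1/|\mathcal B|$. The nonnegative random variable

$$p+\operatorname{Bias}(\mathcal D,t)=\sum_{f\in\mathcal B}\mathcal D(f)\,\phi(t,f)$$

therefore has mean $p+\operatorname{Bias}(\mathcal B,t)$. It is at least $q_{\min}$ on $\mathcal G$, so Markov's inequality gives the bound. ∎
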